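# On the Rate of Detection of Markov Decision Processes with an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for telling two Markov decision processes (MDPs) apart must often be chosen before one knows when a decision will be requested. We ask how fast the error probability can decay under such a horizon-free policy, and how much is lost compared with a policy designed for the horizon. For two arbitrary finite MDPs, with no ergodicity or support assumption, we give an exact formula for the optimal horizon-free error exponent. The formula replaces the single parameter of the Chernoff bound by two parameters per state, and it can be evaluated to accuracy $\eta$ in time polynomial in the input size and $1/\eta$. We use it to prove that the horizon-free exponent is always at least $1-1/e$ times the exponent for a known horizon. We also determine the effect of memory. Stationary policies guarantee $1/2$ of the horizon-free exponent, one bit guarantees $2/3$, and $O(t)$ memory states at time $t$ come arbitrarily close to all of it. The three constants are best possible, and $2/3$ cannot be improved with $o(t)$ memory states.

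## I. Introduction

*Problem description and motivation:* A controlled process follows one of two known MDPs, and we must identify which one from a single state-action sequence. Duan, Savas, Yan, Xu and Topcu [1] characterize when some policy drives the error probability to zero. In that case their algorithm returns a stationary policy, and the error decays exponentially.

Their formulation uses one policy for all observation lengths. This suits a monitoring system, which may be asked for its decision at any time. It also raises a quantitative question: what is the best rate for such a policy, and how much is given up by ignoring the horizon and the past?

For independent experiments nothing is given up, because repeating the best experiment is optimal [9], [10]. In an MDP, however, a history may pass through several regions of the state space, and evidence collected in one region can be cancelled in the next. The best action then depends on the evidence already collected and on the time that remains.

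*Literature review:* Four lines of work are relevant.

**Multi-model MDPs:** The closest work is [1]. Its Bhattacharyya bounds locate the exponent of a given policy within a factor of two, and it does not optimize the exponent. Work on multiple-environment MDPs [2], [3] concerns the probability of satisfying objectives such as reachability and parity.

**Detection of Markov chains:** Chernoff [4] found the exponent for independent samples. For Markov chains, the corresponding quantities are expressed through spectral radii of tilted transition matrices [5]–[7]. These problems involve no policy.

**Controlled sensing:** Mitran and Kavčić [8] study channel identification with finite feedback. Hayashi [9] and Nitinawarat, Atia and Veeravalli [10] show that feedback does not improve the exponent for two memoryless channels, even when the horizon is known. Controlled Markov observations are treated in [11], for tests that choose their own stopping time and for strictly positive kernels. We know of no earlier determination of the horizon-free exponent for general MDPs, or of the sharp ratios below.

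**Related techniques:** Minimizing a spectral radius over stationary policies is classical in risk-sensitive control [12], [13]. Our upper bound uses test functions as in the theory of viscosity solutions [14]. Our policy steers an accumulated statistic in the spirit of Blackwell [15], and our algorithm follows the lifting scheme of progress measures [16]. The counting argument in Section V-C is a version of Wang's lower bound for approximate counting [17]. The constant $1-1/e$ is familiar from online problems such as ski rental [18].

*Contributions:* The following results hold for every pair of finite MDPs.

1. We give an exact formula for the optimal horizon-free exponent, a policy that attains it, and an algorithm that approximates it.
2. We prove that not knowing the horizon reduces the exponent by a factor of exactly $1-1/e$ in the worst case.
3. We prove that the fraction of the horizon-free exponent that can be guaranteed is exactly $1/2$ without memory, exactly $2/3$ with anything from two to $o(t)$ memory states, and arbitrarily close to $1$ with $O(t)$ states.

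*Organization:* Section II states the problem. Section III presents the formula and the algorithm. Section IV treats the horizon and memory, and Section V shows that its constants are sharp. Section VI concludes. The longer proofs are in the Appendix.

*Notation:* Logarithms are natural, $\mathbf 1$ is the all-ones vector, and vector inequalities are entrywise. The spectral radius of a matrix $W$ is $\rho(W)$. We use two standard facts for $W\ge0$ and $\lambda>0$. If $Wv\le\lambda v$ for some $v>0$, then $\rho(W)\le\lambda$. If $\rho(W)<\lambda$, then $Wv\le\lambda v$ for some $v\ge\mathbf 1$.

## II. Preliminaries

### A. Binary MMDPs and policies

A binary multi-model MDP (MMDP) is a pair of MDPs $M_i=(\mathcal S,\mathcal A,\delta_i,s_{\rm init})$, $i\in\{1,2\}$, with the same finite state and action sets and the same initial state. A policy $\pi$ may be randomized and history-dependent. The probability of a history $h_t=(s_0,a_0,\dots,s_t)$ in $M_i$ is $\mathbb P_i^\pi(h_t)$. Let $L=\max\{1,\log(1/\delta_{\min})\}$, where $\delta_{\min}$ is the least positive transition probability.

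**Definition 1** (Common transitions and tilted weights). A transition $(s,a,s')$ is *common* if it has positive probability in both MDPs. We write $\mathcal N(s,a)$ for the set of such successors $s'$. For a common transition and a *tilt* $\alpha\in[0,1]$, let
$$\ell(s,a,s')=\log\frac{\delta_1(s'|s,a)}{\delta_2(s'|s,a)},\qquad w_\alpha(s'|s,a)=\delta_1(s'|s,a)^\alpha\,\delta_2(s'|s,a)^{1-\alpha}.$$
All other transitions have $w_\alpha=0$. A history is common if all its transitions are.

Thus $|\ell|\le L$, $w_\alpha=\delta_2e^{\alpha\ell}$ and $\sum_{s'}w_\alpha(s'|s,a)\le1$. The log-likelihood ratio $z_t$ of a common history is the sum of $\ell$ along it.

**Definition 2** (Memory). A policy has $k(t)$ *memory states* if it can be implemented with a variable $\mu_t\in\{1,\dots,k(t)\}$ as follows. The action $a_t$ is drawn from a distribution determined by $(t,s_t,\mu_t)$. Then $\mu_{t+1}$ is drawn from a distribution determined by $(t,s_t,\mu_t,a_t,s_{t+1})$. Policies with $k\equiv1$ are called Markovian.

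Only the policy is restricted by this definition. The detector sees the whole history.

### B. Error exponents

For fixed true and estimated priors in $(0,1)$, the error probability of the maximum a posteriori rule is within constant factors of
$$P(t,\pi)=\sum_{h_t}\min\{\mathbb P_1^\pi(h_t),\mathbb P_2^\pi(h_t)\}=\sum_{h_t\text{ common}}\mathbb P_2^\pi(h_t)\min\{1,e^{z_t}\}.\tag{1}$$
It therefore suffices to specify policies on common histories. Define
$$E(\pi)=\liminf_{t\to\infty}-\tfrac1t\log P(t,\pi),\qquad E^*=\sup_\pi E(\pi),$$
$$E_{\rm known}=\limsup_{T\to\infty}-\tfrac1T\log\min_\pi P(T,\pi).$$
In $E^*$, one policy must serve every observation length. In $E_{\rm known}$, the policy is designed for the horizon $T$. Clearly $0\le E^*\le E_{\rm known}\le\infty$.

### C. Problem of interest

We seek a formula and an algorithm for $E^*$, the worst-case value of $E^*/E_{\rm known}$, and the fraction of $E^*$ that can be guaranteed with a given amount of memory.

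## III. The Optimal Horizon-Free Exponent

### A. Local exponents

**Definition 3** (Local exponent). Let $X\subseteq Y\subseteq\mathcal S$. An action $a$ at $s$ is *$Y$-safe* if $\mathcal N(s,a)\subseteq Y$. A $Y$-safe *selector* $\sigma$ on $X$ picks such an action at each $s\in X$. It defines the matrix $W_\alpha^\sigma=(w_\alpha(s'|s,\sigma(s)))_{s,s'\in X}$. The local exponent is
$$\Gamma_\alpha(X,Y)=\max_\sigma\,\bigl(-\log\rho(W^\sigma_\alpha)\bigr),$$
where $\sigma$ ranges over the $Y$-safe selectors on $X$. It is $+\infty$ if $X=\emptyset$, and $-\infty$ if no such selector exists.

**Lemma 1** (Properties of local exponents).

(i) $\Gamma_\alpha(X,Y)$ does not decrease when $X$ shrinks or $Y$ grows.

(ii) If $X_2\cap Y_1=\emptyset$, then $\Gamma_\alpha(X_1\cup X_2,Y_1\cup Y_2)\ge\min_i\Gamma_\alpha(X_i,Y_i)$.

(iii) $\Gamma_{\alpha'}(X,Y)\ge\Gamma_\alpha(X,Y)-L|\alpha-\alpha'|$.

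(iv) If $\Gamma_\alpha(X,Y)\le E$ for a real $E$, there is a nonzero $v\ge0$ on $X$ such that
$$\sum_{s'\in X}w_\alpha(s'|s,a)v(s')\ge e^{-E}v(s)\quad\text{for all }s\in X\text{ and all $Y$-safe }a.$$

*Proof.* A principal submatrix of a nonnegative matrix has no larger spectral radius, which gives (i). In (ii), combining the two selectors gives a block triangular matrix. Part (iii) follows from $w_{\alpha'}\le e^{L|\alpha-\alpha'|}w_\alpha$.

For (iv), if some state of $X$ has no safe action, take its indicator. Otherwise let $(\mathcal Tv)(s)$ be the minimum of the left-hand side over safe actions. For $\eta>0$, Brouwer's theorem gives a positive probability vector $v$ with $\mathcal Tv+\eta\mathbf 1=\lambda v$. A minimizing selector satisfies $W_\alpha^\sigma v\le\lambda v$, so $\lambda\ge\rho(W_\alpha^\sigma)\ge e^{-E}$. Take a limit point of $v$ as $\eta\to0$. ∎

### B. Tilt profiles

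The Chernoff bound replaces $\min\{1,e^z\}$ in (1) by $e^{\alpha z}$. When $z>0$, lowering $\alpha$ improves this bound, so the tilt may decrease along a history at no cost. When $z<0$, it may increase at no cost. This suggests keeping one tilt per state for each sign of $z$, together with a condition that connects the two.

**Definition 4** (Tilt profile). A *profile* $\beta=(R,\beta^-,\beta^+)$ consists of a set $R\subseteq\mathcal S$ containing $s_{\rm init}$ and two functions $\beta^\pm:R\to[0,1]$. Each $\alpha\in[0,1]$ defines three *modes* $j$ with tilt $\alpha_j=\alpha$ and the following subsets of $R$.

| Mode $j$ | $X_j$ | $Y_j$ |
|---|---|---|
| $(+,\alpha)$ | $\{\beta^+=\alpha\}$ | $\{\beta^+\le\alpha\}$ |
| $(-,\alpha)$ | $\{\beta^-=\alpha\}$ | $\{\beta^-\ge\alpha\}$ |
| $(0,\alpha)$ | $\{\beta^-\le\alpha\le\beta^+\}$ | $R$ |

The *value* of the profile is $\operatorname{val}(\beta)=\inf_j\Gamma_{\alpha_j}(X_j,Y_j)$.

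No order between $\beta^-(s)$ and $\beta^+(s)$ is required.

In examples we list only the common transitions, each with its pair of probabilities $(\delta_1,\delta_2)$. Any remaining probability in $M_i$ goes to an absorbing state $\bot_i$, which reveals the model. We write $\varepsilon=e^{-c}$ with $c>0$.

**Example 1** (A nonconstant profile). The initial state $p$ has two actions, with self-loops $(\varepsilon^3/3,1/3)$ and $(1/3,\varepsilon^3/3)$. Both actions lead to each of $r_1$ and $r_2$ with $(1/3,1/3)$. The states $r_1$ and $r_2$ have self-loops $(\varepsilon^2/3,1/3)$ and $(1/3,\varepsilon^2/3)$, respectively.

Apart from an additive $\log3$, the local exponents of $p,r_1,r_2$ are $3c\max\{\alpha,1-\alpha\}$, $2c\alpha$ and $2c(1-\alpha)$. A single tilt therefore gives at most $\log 3+c$. Assigning $(\beta^-,\beta^+)=(0,1),(1,1),(0,0)$ to $p,r_1,r_2$ gives the value $\log3+3c/2$.

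This value is maximal. Any value above $\log3+c$ forces $\beta^+(p)\ge\beta^+(r_1)>1/2$ and $\beta^-(p)\le\beta^-(r_2)<1/2$. Hence $p\in X_{(0,1/2)}$, and that mode limits the value to $\log3+3c/2$.

**Lemma 2** (Perturbation of profiles). Let $\beta$ and $\tilde\beta$ have the same set $R$. Suppose that, for each sign, $|\tilde\beta^\pm-\beta^\pm|\le\eta$ and $\tilde\beta^\pm$ is a nondecreasing function of $\beta^\pm$. Then $\operatorname{val}(\tilde\beta)\ge\operatorname{val}(\beta)-L\eta$. Moreover, a profile of maximum value exists.

*Proof.* Fix $\alpha$ and put $V=\operatorname{val}(\beta)-L\eta$. For tilts $\gamma_1<\dots<\gamma_k$ within $\eta$ of $\alpha$, Lemma 1(ii) and (iii) give
$$\Gamma_\alpha\bigl(\{\beta^+\in\{\gamma_1,\dots,\gamma_k\}\},\{\beta^+\le\gamma_k\}\bigr)\ge V.\tag{2}$$
The mirror statement holds for $\beta^-$. This covers the modes $(\pm,\alpha)$ of $\tilde\beta$.

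For $X=\{\tilde\beta^-\le\alpha\le\tilde\beta^+\}$, put $Y_1=\{\beta^+<\alpha\}$, $Y_2=\{\beta^->\alpha\}$ and $Y_3=R$. Split $X$ into
$$X_1=X\cap Y_1,\qquad X_2=(X\cap Y_2)\setminus Y_1,\qquad X_3=X\setminus(Y_1\cup Y_2).$$
On $X_1$ we have $\alpha-\eta\le\beta^+<\alpha$, so (2) and Lemma 1(i) give $\Gamma_\alpha(X_1,Y_1)\ge V$. Likewise $\Gamma_\alpha(X_2,Y_2)\ge V$. Since $X_3\subseteq\{\beta^-\le\alpha\le\beta^+\}$, also $\Gamma_\alpha(X_3,Y_3)\ge V$. Two applications of Lemma 1(ii) give $\Gamma_\alpha(X,R)\ge V$.

Finally, a maximizing sequence of profiles has a convergent subsequence with a fixed $R$. For each sign, the limit is a nondecreasing function of every sufficiently late term. By the first claim, the limit has maximum value. ∎

### C. The formula

**Theorem 1** (Optimal horizon-free exponent). For every binary MMDP,
$$E^*=\max_\beta\operatorname{val}(\beta).$$
The exponent $E^*$ is attained by a deterministic policy that depends only on $(t,s_t,z_t)$.

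*Proof.* See Appendix A. ∎

**Remark 1** (Irreducible models). Suppose the common transitions form a strongly connected graph on $\mathcal S$ under every deterministic stationary policy. In an optimal profile, the lowest level set of $\beta^+$ is closed under a selector, so it equals $\mathcal S$. The formula then reduces to $E^*=\max_\alpha\Gamma_\alpha(\mathcal S,\mathcal S)$. For memoryless channels with positive entries, this is the maximum Chernoff information of [9], [10].

### D. Computing the exponent

Assume that the transition probabilities are rational. Fix a threshold $E$, an integer $m\ge1$ and the grid $G=\{0,1/m,\dots,1\}$. For $\alpha\in G$, choose rational weights with $e^Ew_\alpha\le\hat w_\alpha\le e^{E+1/m}w_\alpha$.

A state $s_0\in X_j$ *fails* the mode $j$ if the following linear system has no solution $y\ge0$:
$$\sum_a y(s,a)=\mathbb 1_{\{s=s_0\}}+\sum_{s',a}y(s',a)\,\hat w_{\alpha_j}(s|s',a),\qquad s\in X_j.\tag{3}$$
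The variables are indexed by the states of $X_j$ and their $Y_j$-safe actions.

**Algorithm 1** (Search for a profile).

1. Set $R=\mathcal S$, $\beta^+\equiv0$ and $\beta^-\equiv1$.
2. While some state $s$ fails a mode $j$ with $\alpha_j\in G$:
   - if $j=(+,\alpha)$ and $\alpha<1$, raise $\beta^+(s)$ by $1/m$;
   - if $j=(-,\alpha)$ and $\alpha>0$, lower $\beta^-(s)$ by $1/m$;
   - in every other case, remove $s$ from $R$.
3. Return $(R,\beta^-,\beta^+)$ if $s_{\rm init}\in R$. Otherwise reject.

**Theorem 2** (Correctness of Algorithm 1). The algorithm makes at most $(2m+1)|\mathcal S|$ updates. Any profile it returns has value at least $E-L/m$, and it returns one whenever $E^*>E+2L/m$. Consequently, in time polynomial in the input size and $1/\eta$, one can decide whether $E^*=\infty$ and otherwise compute $E^*$ within $\eta$.

*Proof.* See Appendix B. ∎

## IV. The Cost of an Unknown Horizon and of Limited Memory

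### A. Unknown horizon

**Theorem 3** (Cost of an unknown horizon). For every binary MMDP,
$$\Bigl(1-\frac1e\Bigr)E_{\rm known}\le E^*\le E_{\rm known}.$$
The constant $1-1/e$ cannot be increased.

*Proof.* Appendix C proves the first inequality, and Section V-A proves sharpness. ∎

### B. Limited memory

**Theorem 4** (Cost of limited memory). Every binary MMDP admits the following deterministic policies:

(i) a stationary policy with $E(\pi)\ge\frac12E^*$;

(ii) a time-invariant policy with two memory states and $E(\pi)\ge\frac23E^*$;

(iii) for each real $E<E^*$, a policy with $O(t)$ memory states and $E(\pi)\ge E$.

The constant $1/2$ cannot be increased for randomized, time-varying Markovian policies. The constant $2/3$ cannot be increased for randomized, time-varying policies with $o(t)$ memory states.

*Proof.* Appendix D proves (i)–(iii). Sections V-B and V-C prove sharpness. ∎

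**Remark 2** (The Bhattacharyya factor). The factor in (i) is the familiar gap between the two Bhattacharyya bounds used in [1]. Its sharpness shows that stationary policies can lose this much in the actual error exponent.

## V. Extremal Examples

We use the conventions of Section III-B.

### A. The constant $1-1/e$

The states are $1,\dots,n$, and $s_{\rm init}=1$. Put $x_k=n/k$ and $y_k=n/(n-k+1)$. At state $k$, action 1 has the self-loop $(\varepsilon^{x_k}/2,1/2)$ and action 2 has the self-loop $(1/2,\varepsilon^{y_k}/2)$. For $k<n$, both actions lead to $k+1$ with $(1/2,1/2)$. As the process advances, action 1 becomes less informative and action 2 becomes more informative.

*Unknown horizon.* Suppose a profile has value above $c+\log2$. Safety forces all $n$ states into $R$ and makes $\beta^-(k)$ nondecreasing in $k$. For $\alpha\in[(k-1)/n,k/n]$, both self-loops at $k$ have weight $w_\alpha\ge\varepsilon/2$. Hence $\beta^-(k)$ lies outside this interval. Induction gives $\beta^-(k)>k/n$, which is impossible for $k=n$. By Theorem 1, $E^*\le c+\log2$.

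*Known horizon.* Let $1/\kappa=(1+1/n)(1-1/e)$. Use action 1 until the current state $k$ satisfies $(T-t)y_k\ge\kappa T$, and use action 2 from then on. A common history has fewer than $n$ steps that are not self-loops, and all $x_k,y_k$ are at most $n$.

If the switch occurs, the history collects a power of $\varepsilon$ of at least $\kappa T-n^2$ in $M_2$. If it does not occur, then $k/n<1+1/n-(T-t)/(\kappa T)$ at every $t<T$. The power collected in $M_1$ is then at least
$$T\int_0^1\frac{du}{1+1/n-u/\kappa}-n^2=\kappa T-n^2.$$
The policy produces at most $2^T$ common histories, and each carries a factor $2^{-T}$. Hence $P(T,\pi)\le\varepsilon^{\kappa T-n^2}$ and $E_{\rm known}\ge\kappa c$. Therefore
$$\frac{E^*}{E_{\rm known}}\le\Bigl(1+\frac{\log2}{c}\Bigr)\Bigl(1+\frac1n\Bigr)\Bigl(1-\frac1e\Bigr).$$
Letting $c,n\to\infty$ proves sharpness.

### B. The constant $1/2$

This example and the next share a decision state $o$, where action $i\in\{1,2\}$ leads to $r_i$ with $(1,1)$. The states $r_1$ and $r_2$ have self-loops $(\varepsilon,1)$ and $(1,\varepsilon)$, respectively.

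Here the initial state leads to each of $p_1$ and $p_2$ with $(1/2,1/2)$. These states have self-loops $(\varepsilon/2,1/2)$ and $(1/2,\varepsilon/2)$, respectively, and both lead to $o$ with $(1/2,1/2)$. Choosing action $i$ after visiting $p_i$ gives $P(t,\pi)\le2\varepsilon^{t-3}$. Thus $E^*\ge c$.

A Markovian policy at $o$ at time $n+2$ chooses some action $i$ with probability at least $1/2$. Consider the history with $n$ loops at $p_{3-i}$ and then $n$ loops at $r_i$. It has length $2n+3$ and probability at least $2^{-n-3}\varepsilon^n$ in both MDPs. Hence $E(\pi)\le(c+\log2)/2$. Letting $c\to\infty$ proves sharpness.

### C. The constant $2/3$

Now $s_{\rm init}=p_1$. From either $p_1$ or $p_2$, the process moves to $p_1$ with $(\varepsilon^2/3,1/3)$, to $p_2$ with $(1/3,\varepsilon^2/3)$, and to $o$ with $(1/3,1/3)$. The moves before $o$ form a word over $\{1,2\}$. Choosing its majority letter at $o$ gives $P(t,\pi)\le\sum_n2^n3^{-n}\varepsilon^{t-2}$. Thus $E^*\ge c$.

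Consider a policy with $k(t)=o(t)$ memory states, and fix $n$. The policy contributes the same factor to $\mathbb P_1^\pi(h_t)$ and $\mathbb P_2^\pi(h_t)$. Sampling its random choices in advance therefore expresses $P(3n+2,\pi)$ as an average over deterministic policies with the same memory bound. It suffices to bound each of these.

After $t\le n$ letters, the configuration $(s_t,\mu_t)$ takes at most $w=2\max_{t\le n}k(t)=o(n)$ values. Following the idea of [17], let $B_t$ be the set of pairs $(u,v)$ of nonnegative integers with this property: some configuration at time $t$ is reached both by a word with at most $u$ ones and by a word with at most $v$ twos.

The set $B_0$ contains every pair, and $B_t$ is a union of at most $w$ upward quadrants. Appending the same letter to both words shows that $(u,v)\in B_t$ implies $(u+1,v),(u,v+1)\in B_{t+1}$. So only the corners of the quadrants can be lost in one step, and $B_n$ misses at most $nw$ pairs. It follows that $(\Delta,\Delta)\in B_n$ for $\Delta=\lfloor\sqrt{nw}\rfloor=o(n)$.

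The two corresponding words lead to the same action $i$ at $o$. Take the word with at most $\Delta$ letters $i$, move to $o$ and $r_i$, and make $2n$ loops. This history has length $3n+2$ and probability at least $3^{-n-1}\varepsilon^{2n+2\Delta}$ in both MDPs. Hence $E(\pi)\le(2c+\log3)/3$. Letting $c\to\infty$ proves sharpness.

## VI. Conclusion

We determined the best rate at which a single policy can distinguish two arbitrary finite MDPs. The formula yields an approximation algorithm and the exact worst-case costs of an unknown horizon and of limited memory.

We have not treated three or more candidate MDPs. We also leave open whether $E^*$ can be approximated in time polynomial in the input size and $\log(1/\eta)$.

## Appendix

### A. Proof of Theorem 1

*1) From a policy to a profile.* Fix a real $E<E^*$. With histories starting at $s$, define
$$F(s,z)=\inf_\pi\sum_{t\ge0}e^{Et}\sum_{h_t}\min\{e^z\mathbb P_1^\pi(h_t),\mathbb P_2^\pi(h_t)\}\in(0,\infty].$$
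For $z\le z'$ we have $F(s,z)\le F(s,z')\le e^{z'-z}F(s,z)$. Conditioning on the first step shows that every $(s,z)$ has an action $a$ with
$$F(s,z)\ge e^E\sum_{s'\in\mathcal N(s,a)}\delta_2(s'|s,a)\,F\bigl(s',z+\ell(s,a,s')\bigr).\tag{4}$$

Let $R=\{s:F(s,0)<\infty\}$. It contains $s_{\rm init}$ because $E<E^*$. For $s\in R$, the function $\varphi_s=\log F(s,\cdot)$ is nondecreasing and 1-Lipschitz. Define a profile by
$$\beta^+(s)=\liminf_{z\to\infty}\frac{\varphi_s(z)}z,\qquad\beta^-(s)=\limsup_{z\to-\infty}\frac{\varphi_s(z)}z.$$
We show that its value is at least $E$. Fix a mode with tilt $\alpha$ and sets $X\neq\emptyset$ and $Y$, and fix a small $\eta>0$.

Let $\psi$ be a function such that $\psi(z)-\alpha z$ is $\eta$-Lipschitz, and let $I$ be an interval. Suppose that, for each $s\in X$, the function $\varphi_s-\psi$ attains its minimum $m_s$ over $I$ at a point $z_s$ with $[z_s-L,z_s+L]\subseteq I$. Let $\sigma(s)$ be the action in (4) at $(s,z_s)$. It is $R$-safe because $F(s,z_s)<\infty$. Keeping only the terms with $s'\in X$ in (4) gives
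$$e^{m_s}\ge e^{E-\eta L}\sum_{s'\in X}w_\alpha(s'|s,\sigma(s))\,e^{m_{s'}}.$$
If $\sigma$ is $Y$-safe, this yields $\Gamma_\alpha(X,Y)\ge E-\eta L$. It remains to choose $\psi$ and $I$.

*Mode $(0,\alpha)$.* Take $I=\mathbb R$ and $\psi(z)=\alpha z-\eta|z|$. Since $\beta^-(s)\le\alpha\le\beta^+(s)$, the function $\varphi_s-\psi$ tends to $+\infty$ in both directions. The minima exist, and $Y=R$.

*Mode $(+,\alpha)$.* Let $\eta$ be so small that $\beta^+$ takes no value in $(\alpha,\alpha+\eta]$. Take $I=[0,\infty)$ and
$$\psi(z)=\alpha z+\eta\min\{z,2K-z\}.$$
Since $\beta^+(s)=\alpha$, the minima exist. As $K\to\infty$, they decrease to $\inf_{z\ge0}(\varphi_s(z)-(\alpha+\eta)z)=-\infty$. Thus
$$\varphi_s(z_s)-(\alpha+\eta)z_s\le m_s\to-\infty,$$
and in particular $z_s\to\infty$.

For $s'\in\mathcal N(s,\sigma(s))$, inequality (4) gives $\varphi_{s'}(z_s)\le\varphi_s(z_s)-E+2L$. For large $K$, this is at most $(\alpha+\eta)z_s$. On the other hand, $\beta^+(s')>\alpha$ would imply $\varphi_{s'}(z)>(\alpha+\eta)z$ for all large $z$. So $\sigma$ is $Y$-safe for large $K$.

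*Mode $(-,\alpha)$.* Exchanging the two MDPs replaces $F(s,z)$ by $e^zF(s,-z)$, $\alpha$ by $1-\alpha$, and $\beta^\pm$ by $1-\beta^\mp$. This reduces the case to the previous one.

Letting $\eta\to0$ gives $\operatorname{val}(\beta)\ge E$. With Lemma 2, we obtain $\max_\beta\operatorname{val}(\beta)\ge E^*$.

*2) From a profile to a policy.* For a profile $\beta$ and $s\in R$, let $J(s,z)=e^{\beta^+(s)z}$ for $z\ge0$ and $J(s,z)=e^{\beta^-(s)z}$ for $z\le0$. Note that $J(s,z)\ge\min\{1,e^z\}$. The next lemma allows rounding of $\ell$, which is needed in Appendix D.

**Lemma 3** (Lyapunov function). Let $E<\operatorname{val}(\beta)$ be real and let $\eta>0$. Let $\tilde\ell$ satisfy $|\tilde\ell-\ell|\le\eta$ and $|\tilde\ell|\le L$. There are a constant $C\ge1$, a function $H$ on $R\times\mathbb R$ with $J/C\le H\le CJ$, and $R$-safe actions $a=a(s,z)$ such that
$$\sum_{s'\in\mathcal N(s,a)}\delta_2(s'|s,a)\,H\bigl(s',z+\tilde\ell(s,a,s')\bigr)\le e^{-E+7\eta L}H(s,z).\tag{5}$$

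*Proof.* Take a finite set of tilts that contains $0$, $1$ and all values of $\beta^\pm$, with consecutive gaps at most $\eta$. Let $\gamma$ be the least gap. We use only the modes with these tilts and with $X_j\neq\emptyset$.

For each such mode, choose a $Y_j$-safe selector $\sigma_j$ and a vector $v_j\ge\mathbf 1$ with $W^{\sigma_j}_{\alpha_j}v_j\le e^{-E}v_j$. Let $\bar v$ be the largest entry of these vectors. For a large constant $K$, write $x=z/K$ and define
$$d_{(+,\alpha)}=x-\alpha,\qquad d_{(-,\alpha)}=\alpha-x,\qquad d_{(0,\alpha)}=-|x-\alpha|,$$
$$\Phi_j(z)=\frac K2\bigl(x^2-d_j|d_j|\bigr),\qquad H(s,z)=\min_{j:\,s\in X_j}v_j(s)\,e^{\Phi_j(z)}.$$
Let $j$ be a minimizing mode at $(s,z)$, and set $a(s,z)=\sigma_j(s)$.

*Comparison with $J$.* For $x\ge1$, the least $\Phi$ among the modes containing $s$ belongs to $(+,\beta^+(s))$ and equals $\beta^+(s)z-K\beta^+(s)^2/2$. For $x\le0$, the same holds with $\beta^-$ and the mode $(-,\beta^-(s))$. On $0\le x\le1$, the ratio $H/J$ is continuous and positive. This gives $C$.

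*The slope of $\Phi_j$.* Differentiation shows that $\Phi_j'$ is $(2/K)$-Lipschitz and that
$$|\Phi_j'(z)-\alpha_j|=2\max\{0,-d_j\}.$$
Some mode containing $s$ has $d\ge-\eta$. Indeed, use type $+$ if $x\ge\beta^+(s)$, type $-$ if $x\le\beta^-(s)$, and otherwise type $0$ with a nearest tilt. If $K\eta^2\ge\log\bar v$, comparison with this mode gives $-d_j|d_j|\le3\eta^2$, and hence $d_j\ge-2\eta$. If also $K\ge L/\eta$, then
$$\Phi_j(z+\tilde\ell)\le\Phi_j(z)+\alpha_j\tilde\ell+4\eta L+L^2/K\le\Phi_j(z)+\alpha_j\ell+6\eta L.\tag{6}$$

*Successors outside $X_j$.* Each $s'\in Y_j\setminus X_j$ satisfies $\beta^+(s')\le\alpha_j-\gamma$ or $\beta^-(s')\ge\alpha_j+\gamma$. The first holds if $j$ has type $+$, and the second holds if $j$ has type $-$. In every case, $s'$ belongs to a mode $k$ with $d_k\ge d_j+\gamma$ for all $x$. Raising $d$ by $\gamma$ raises $d|d|$ by at least $\gamma^2/2$. Therefore
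$$H(s',\cdot)\le\bar v\,e^{-K\gamma^2/4}e^{\Phi_j}.$$

For $s'\in X_j$ we have $H(s',\cdot)\le v_j(s')e^{\Phi_j}$. By (6), the left-hand side of (5) is thus at most
$$e^{\Phi_j(z)+6\eta L}\bigl(e^{-E}v_j(s)+\bar v\,e^{-K\gamma^2/4}\bigr).$$
Since $v_j(s)\ge1$, this proves (5) for large $K$. ∎

Now let $\beta$ have maximum value. Lemma 3 with $\tilde\ell=\ell$ gives a sequence of rules with constants $C_k$ and contraction factors $e^{-E_k}$ in (5), where $E_k\to\operatorname{val}(\beta)$.

Use rule $k$ during $[t_k,t_{k+1})$, where $0=t_1<t_2<\cdots$ and $t_k\ge k\log(C_1\cdots C_k)$ for $k\ge2$. Iterate (5), comparing with $J$ at each change of rule. For $t_k\le t<t_{k+1}$, equation (1) gives
$$P(t,\pi)\le(C_1\cdots C_k)^2\exp\Bigl(-\sum_{u<t}E_{k(u)}\Bigr),$$
where $k(u)$ is the rule used at time $u$. The prefactor is $e^{o(t)}$, so $E(\pi)\ge\operatorname{val}(\beta)$. Together with part 1, this proves Theorem 1. ∎

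### B. Proof of Theorem 2

Each state has at most $2m$ label changes and one removal, which bounds the number of updates.

Call $(X,Y)$ *stable* at $\alpha$ if $X$ is empty or some $Y$-safe selector on $X$ has spectral radius below one for the weights $\hat w_\alpha$. The inequality $\Gamma_\alpha(X,Y)>E+1/m$ implies stability, and stability implies $\Gamma_\alpha(X,Y)>E$.

*1) A returned profile has the stated value.* Fix a grid mode $j$ at termination, and add the solutions of (3) over all $s_0\in X_j$. The sum $y$ satisfies (3) with the indicator replaced by $1$.

If the mode were not stable, the proof of Lemma 1(iv) would give a nonzero $v\ge0$ with $\sum_{s'\in X_j}\hat w_{\alpha_j}(s'|s,a)v(s')\ge v(s)$ for all safe pairs. Multiplying the equations by $v(s)$ and summing would give
$$\sum_{s,a}y(s,a)v(s)\ge\sum_sv(s)+\sum_{s,a}y(s,a)v(s),$$
which is impossible. So every grid mode is stable.

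For $\alpha\notin G$, the sets $X_{(\pm,\alpha)}$ are empty, and $X_{(0,\alpha)}\subseteq X_{(0,\alpha')}$ for a nearest $\alpha'\in G$. Lemma 1 gives $\operatorname{val}(\beta)\ge E-L/m$.

*2) The algorithm accepts if $E^*>E+2L/m$.* Round an optimal profile down to $G$. By Theorem 1 and Lemma 2, all grid modes of the resulting profile $\tilde\beta$ are stable. We claim that the algorithm maintains
$$\tilde R\subseteq R,\qquad\beta^+\le\tilde\beta^+\ \text{ and }\ \beta^-\ge\tilde\beta^-\ \text{ on }\tilde R.$$
These relations hold initially. For each mode, they imply $\tilde Y\subseteq Y$ and $\tilde Y\setminus\tilde X\subseteq Y\setminus X$.

Put $X'=\tilde Y\cap X$, so that $X'\subseteq\tilde X$. Restrict a stabilizing selector of $(\tilde X,\tilde Y)$ to $X'$. It is $Y$-safe, it has no common transition into $X\setminus X'$, and its matrix $\hat W$ has spectral radius below one. For $s_0\in X'$, row $s_0$ of $(I-\hat W)^{-1}$, placed on the selected actions, solves (3).

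A failing state therefore lies outside $\tilde Y$. Either it is outside $\tilde R$, or its label in $\tilde\beta$ is at least one grid step further in the direction of the update. So the update preserves the relations, and $s_{\rm init}$ is never removed.

*3) Approximation.* A matrix $W_\alpha^\sigma$ with positive spectral radius contains a cycle, so its spectral radius is at least $e^{-L}$. Hence $E^*\le L$ or $E^*=\infty$.

Run the algorithm for all multiples $E$ of $1/m$ in $[0,3L]$. It accepts some $E>2L$ exactly when $E^*=\infty$. Otherwise the largest accepted threshold, or $0$ if there is none, is within $3L/m$ of $E^*$. Take $m=\lceil3L/\eta\rceil$. The number and the bit size of the linear programs are polynomial in the input size and $m$. ∎

### C. Proof of Theorem 3

We build a profile from the finite-horizon problem and apply Theorem 1. For $b=(b_1,b_2)\in\mathbb R^2$ and histories starting at $s$, let
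$$U_T(s,b)=\min_\pi\sum_{h_T}\min_{i\in\{1,2\}}e^{b_i}\mathbb P_i^\pi(h_T).$$
This function is nondecreasing in $b$ and satisfies $U_T(s,b+r\mathbf 1)=e^rU_T(s,b)$. Also $U_0(s,b)=e^{\min\{b_1,b_2\}}$ and
$$U_T(s,b)=\min_a\sum_{s'\in\mathcal N(s,a)}U_{T-1}\Bigl(s',\,b+\bigl(\log\delta_i(s'|s,a)\bigr)_{i=1,2}\Bigr).\tag{7}$$

Fix $E>0$. For a function $f\ge0$, call a state $s$ *$f$-slow* if there is a constant $C$ such that
$$U_T(s,b)\ge e^{-C\sqrt T}\quad\text{whenever }T\ge0,\ b\ge0\text{ and }f(b)\ge ET.$$
Every state is slow for $f\equiv0$. Slowness passes to smaller functions, and a state that is slow for two functions is slow for their maximum.

For $b>0$, with larger coordinate $b_{\max}$ and smaller coordinate $b_{\min}$, define
$$D(b)=b_{\max}\bigl(1-e^{-b_{\min}/b_{\max}}\bigr),\qquad D^i_\gamma(b)=\min\{D(b),\gamma b_i\}\quad(0\le\gamma\le1).$$
Extend these functions by zero to the rest of $\mathbb R^2$. Since $D\le b_{\min}$, we have $D_1^i=D$.

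**Lemma 4** (Supergradients of $D$). The function $D$ is concave and positively homogeneous on $\{b\ge0\}$. At each $b>0$ it has a supergradient $\nu\ge0$ with
$$\nu_i\le\min\Bigl\{\frac{D(b)}{b_i},\ 1-\frac{D(b)}{b_{3-i}}\Bigr\},\qquad i=1,2.$$

*Proof.* The section $D(u,1)$ equals $1-e^{-u}$ for $u\le1$ and $u(1-e^{-1/u})$ for $u\ge1$. Both pieces are concave, and the slope drops from $1/e$ to $1-2/e$ at $u=1$. The section is therefore concave, and so is its homogeneous extension $D$.

By symmetry, assume $u=b_1/b_2\le1$. Take the gradient of the first piece,
$$\nu=\bigl(e^{-u},\,1-(1+u)e^{-u}\bigr)\ge0.$$
Since $\nu\cdot b=D(b)$, we have $\nu_i\le D(b)/b_i$. Next, $\nu_1=1-D(b)/b_2$. Finally, $\nu_2\le1-D(b)/b_1$ is equivalent to $e^u\le1+u+u^2$, which holds on $[0,1]$. ∎

In particular, every $D_\gamma^i$ is concave and homogeneous on $\{b\ge0\}$, and is 1-Lipschitz in each coordinate on $\mathbb R^2$.

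**Lemma 5** (Propagation of slowness). Let $f=D_\gamma^i$ with $\gamma>0$, and let $g\ge0$ be a function on $\mathbb R^2$. Let $X\subseteq Y$, $\alpha\in[0,1]$ and $\eta>0$, and write $\bar\alpha=(\alpha,1-\alpha)$. Suppose that:

(a) all states outside $Y$ are $f$-slow;

(b) all states of $X$ are $g$-slow, and none is $f$-slow;

(c) wherever $f(b)>g(b)$, the restriction of $f$ to $\{b\ge0\}$ has a supergradient $\nu\le\bar\alpha+\eta\mathbf 1$.

Then $\Gamma_\alpha(X,Y)>E-2\eta L$.

*Proof.* Suppose not. Take $v$ from Lemma 1(iv) with threshold $E-2\eta L$, and take $s_0\in X$ with $v(s_0)>0$. We show that $s_0$ is $f$-slow, contradicting (b). All constants below are independent of $T$ and $b$.

*An auxiliary process.* Let $T\ge1$ and $f(b)\ge ET$. Start from $b^0=\hat b^0=b+K'\sqrt T\,\mathbf 1$, where $K'$ is chosen later. Concavity and homogeneity give
$$f(b^0)\ge ET+K'f(\mathbf 1)\sqrt T.\tag{8}$$
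At time $t$, let $a_t$ attain the minimum in (7) for $U_{T-t}(s_t,\hat b^t)$. Draw $s_{t+1}$ from the following distribution $q_t$.

- If $a_t$ is $Y$-safe, $q_t(s')$ is proportional to $w_\alpha(s'|s_t,a_t)v(s')$ on $X$. The normalizing sum is positive because $v(s_t)>0$.
- Otherwise $q_t$ is a point mass at a common successor outside $Y$.

Set
$$\xi^t=\Bigl(\log\frac{q_t(s_{t+1})}{\delta_i(s_{t+1}|s_t,a_t)}\Bigr)_{i=1,2},\qquad\hat b^{t+1}=\hat b^t-\xi^t,\qquad b^{t+1}=b^t-\mathbb E[\xi^t\mid\text{past}].$$
The coordinates of $b^t-b^{t+1}$ are relative entropies and lie in $[0,L]$. Stop at the first time $\tau$ at which $t=T$, or $s_t\notin Y$, or $f(b^t)\le g(b^t)$.

By (7) and the scaling property of $U$, the stopped process $U_{T-t}(s_t,\hat b^t)$ is a nonnegative supermartingale. The stopped difference $\hat b^t-b^t$ is a martingale. Its increments are bounded because only finitely many distributions $q_t$ occur. By Kolmogorov's inequality, there is a constant $K$, independent of $K'$, for which the event
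$$\Omega=\Bigl\{\max_{t\le\tau}\|\hat b^t-b^t\|_\infty\le K\sqrt T\Bigr\}$$
has probability at least $1/2$.

*The decrease of $f$.* If $t+1<\tau$, then $a_t$ is safe and (c) applies at $b^{t+1}$. Hence
$$f(b^t)-f(b^{t+1})\le\bar\alpha\cdot(b^t-b^{t+1})+2\eta L,$$
$$\bar\alpha\cdot\xi^t=\log\frac{q_t(s_{t+1})}{w_\alpha(s_{t+1}|s_t,a_t)}\le E-2\eta L+\log\frac{v(s_{t+1})}{v(s_t)}.$$
The last step changes $f$ by at most $2L$. Summing over $t$, we obtain on $\Omega$ that
$$f(b^0)-f(b^\tau)\le E\tau+K\sqrt T+C_0,$$
where $C_0$ depends only on $v$ and $L$. By (8), a large enough $K'$ ensures $f(b^\tau)>E(T-\tau)$ on $\Omega$. In particular, $b^\tau>0$ there.

*The value at the stopping time.* On $\Omega$ we have $U_{T-\tau}(s_\tau,b^\tau)\ge e^{-C\sqrt T}$ for a constant $C$. This is immediate if $\tau=T$, and it follows from (a) if $s_\tau\notin Y$. In the remaining case, $s_\tau\in X$ and $g(b^\tau)\ge f(b^\tau)$, so it follows from (b).

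Optional stopping now gives
$$U_T(s_0,b)=e^{-K'\sqrt T}\,U_T(s_0,b^0)\ge\tfrac12e^{-(K'+K+C)\sqrt T}.$$
Thus $s_0$ is $f$-slow. ∎

*Proof of Theorem 3.* We may assume $E^*<\infty$. Take $E>E^*$, and take $\eta=1/m$ with $E-2\eta L>E^*$. Let $R$ be the set of states that are not $D$-slow. For $s\in R$, define
$$\beta^+(s)=\max\{\gamma\in G:s\text{ is }D^1_\gamma\text{-slow}\},\qquad1-\beta^-(s)=\max\{\gamma\in G:s\text{ is }D^2_\gamma\text{-slow}\},$$
where $G=\{0,\eta,\dots,1\}$. Both maxima exist and are below $1$. We apply Lemma 5 to each mode with $X\ne\emptyset$. In each case, (a) and (b) follow from these definitions, so we check (c).

*Mode $(+,\alpha)$.* Take $f=D^1_{\alpha+\eta}$ and $g=D^1_\alpha$. Where $f>g$, we have $D>\alpha b_1$. If $D\ge(\alpha+\eta)b_1$, use the supergradient $(\alpha+\eta,0)$. Otherwise $f=D$ at $b$, and Lemma 4 gives
$$\nu_1\le D/b_1\le\alpha+\eta,\qquad\nu_2\le1-D/b_1\le1-\alpha.$$

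*Mode $(-,\alpha)$.* The argument is symmetric, with $f=D^2_{1-\alpha+\eta}$ and $g=D^2_{1-\alpha}$.

*Mode $(0,\alpha)$.* Take $f=D$ and $g=\max\{D^1_\alpha,D^2_{1-\alpha}\}$. Where $f>g$, we have $D>\alpha b_1$ and $D>(1-\alpha)b_2$. Lemma 4 gives
$$\nu_1\le1-D/b_2\le\alpha,\qquad\nu_2\le1-D/b_1\le1-\alpha.$$

If $s_{\rm init}$ belonged to $R$, we would have a profile of value at least $E-2\eta L>E^*$, contradicting Theorem 1. So $s_{\rm init}$ is $D$-slow. Since $D(\mathbf 1)=1-1/e$, the choice $b=\frac{ET}{1-1/e}\mathbf 1$ gives
$$\min_\pi P(T,\pi)\ge\exp\Bigl(-\frac{ET}{1-1/e}-C\sqrt T\Bigr).$$
Thus $(1-1/e)E_{\rm known}\le E$. Let $E\downarrow E^*$. ∎

### D. Proof of Theorem 4

Let $\beta$ be an optimal profile. For each sign, let $\sigma^\pm$ be the stationary rule on $R$ that uses, on each level set $\{\beta^\pm=\gamma\}$, an optimal selector of the mode $(\pm,\gamma)$. Under $\sigma^+$, the label $\beta^+$ never increases along common transitions. Under $\sigma^-$, the label $\beta^-$ never decreases. The matrices of both rules are therefore block triangular, with one diagonal block per level set.

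Consider an optimal selector $\sigma$ of any mode with tilt $\gamma$, and put $\phi(\alpha)=-\log\rho(W_\alpha^\sigma)$. This function is nonnegative. It is concave or identically infinite, by Hölder's inequality applied to $\mathbf 1^\top(W_\alpha^\sigma)^t\mathbf 1$; see [19]. Since $\phi(\gamma)\ge E^*$, for $0<\alpha<1$ we have
$$\phi(\alpha)\ge E^*\min\Bigl\{\frac\alpha\gamma,\frac{1-\alpha}{1-\gamma}\Bigr\},\tag{9}$$
where a fraction with denominator zero is read as $+\infty$.

*Part (i).* By (9), every block of $\sigma^+$ has $\phi(1/2)\ge E^*/2$. Using $\min\{1,e^z\}\le e^{z/2}$ in (1) bounds $P(t,\sigma^+)$ by a row sum of $(W_{1/2}^{\sigma^+})^t$. Hence $E(\sigma^+)\ge E^*/2$.

*Part (ii).* Let $X_0=X_{(0,1/2)}$, $Z^+=\{\beta^+<1/2\}$ and $Z^-=\{\beta^->1/2\}$. Then $R\setminus X_0=Z^+\cup Z^-$.

In $X_0$, use an optimal selector of the mode $(0,1/2)$. At the first state outside $X_0$, store a sign whose set $Z^\pm$ contains that state, and follow the corresponding $\sigma^\pm$ forever. A common history then remains in that set. The current state shows whether the switch has occurred, so one bit suffices.

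The common histories that remain in $X_0$ or store $+$ are paths of one block triangular matrix on $X_0\cup Z^+$. All its blocks have $\gamma\le1/2$, so (9) gives $\phi(1/3)\ge2E^*/3$. Bound the contribution of these histories to (1) using $e^{z/3}$.

For the histories that store $-$, all blocks have $\gamma\ge1/2$, so $\phi(2/3)\ge2E^*/3$. Bound their contribution using $e^{2z/3}$. Both contributions have exponent at least $2E^*/3$.

*Part (iii).* Choose $E'$ and $\eta>0$ with $E+8\eta L\le E'<E^*$. Let $\tilde\ell$ be $\ell$ rounded toward zero to a multiple of $\eta$. Its running sum $\tilde z_t$ takes at most $2Lt/\eta+1$ values.

Apply Lemma 3 with $E'$, and play $a(s_t,\tilde z_t)$. Since $\min\{1,e^{z_t}\}\le e^{\eta t}J(s_t,\tilde z_t)$, iterating (5) gives
$$P(t,\pi)\le C^2e^{-(E'-8\eta L)t}\le C^2e^{-Et}.\qquad∎$$
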